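# Linear Strategic Classification with Endogenous Improvements: Generalization without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents respond to a classifier by improving, their labels depend on the classifier being evaluated. Shrivastava et al. (2026) give a plug-in algorithm for this setting, and their main theorem bounds its improvement-aware error by an empirical hinge loss. Their proof uses Haussler's packing theorem, a product of covers and Dudley's entropy integral. We prove the theorem at full strength with no covering numbers and no chaining. The reason is that the hinge loss counts the label-dependent part of the error twice, so one union bound suffices for that part. The rest is a Lipschitz function of the margin. The argument gives the explicit constant $c=12$ and a sharper bound, in which the dimension enters only through a term of order $d\log n/n$.

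## 1 Introduction

In *strategic classification* (Hardt et al., 2016), agents pay to alter their features in order to be accepted. Some alterations also change the outcome being predicted: a borrower who reduces her debt becomes more likely to repay. Shrivastava et al. (2026) model this by drawing the label from a fixed outcome law $\eta$ at the altered features. Their algorithm, Strat-Imp-Aware, estimates each agent's chance of improving and minimizes a hinge loss weighted by these chances. Their main guarantee (Theorem 5.3 there) has a complexity term of order $\sqrt{\mathfrak d/n}$, where $\mathfrak d$ is a sum of two pseudo-dimensions.

The weights make this guarantee nontrivial. They depend on the classifier, possibly discontinuously, so the usual contraction argument for the hinge loss does not apply. Sauer's lemma and a union bound, used in the usual way, lose a factor $\sqrt{\log(n/\mathfrak d)}$. The original proof, which is the only one we know of, avoids this loss by chaining.

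We use instead the gap between the hinge loss and the error. Let $t$ be the absolute margin clipped at $1$, and let $h$ be the probability of a mistake under the simulated label. Then
$$
h\;\le\;(1-t)+th\;\le\;(1-t)+2th\;\le\;\text{hinge loss}. \tag{1}
$$
The term $1-t$ contains no label, so contraction applies to it. The term $th$ contains all the dependence on labels, but its mean only has to be compared with *twice* its empirical mean. For that comparison a union bound costs $\mathcal O(\mathfrak d\log(en/\mathfrak d)/n)$, which is already $\mathcal O(\sqrt{\mathfrak d/n})$.

| Task | Shrivastava et al. (2026) | This paper |
|---|---|---|
| Expected deviation | Haussler's packing theorem, conversion of $L_1$ covers to $L_2$ covers, a product cover, Dudley's integral | Inequality (1), contraction, Sauer's lemma |
| $\mathfrak d=\mathcal O(d)$ | Partition into $d$ regions, inversion of the link, the Goldberg–Jerrum sign-pattern bound | One linear dependence, Sauer's lemma |

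Both proofs also use symmetrization and McDiarmid's inequality.

**Paper Organization.** Section 2 describes the model. Section 3 records the best response and three classical facts. Section 4 states the theorem and outlines its proof. Appendices A and B contain complete proofs, which assume no result of Shrivastava et al.

### 1.1 Related work

Levanon and Rosenfeld (2022) introduced the strategic hinge loss and proved Rademacher bounds for it when labels are fixed; see also Rosenfeld and Rosenfeld (2024). Filmus et al. (2026) derive strategic learnability from geometric definability. Attias et al. (2025) and Sharma and Sun (2025) study learning with prescribed improvement sets. The closest work is Shrivastava et al. (2026). The model, the algorithm and the theorem are theirs, as are the best-response formula and the $2\varepsilon_\eta$ estimate for simulated labels, both of which we rederive.

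Placing a clipped loss between the error and a margin loss is standard (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). Smooth intermediate losses give faster rates for fixed labels (Srebro et al., 2010; Ben-David et al., 2012). Comparing a mean with a multiple of its empirical mean goes back to the relative deviation bounds of Vapnik and Chervonenkis (1974), and was developed by Wegkamp (2003), Lecué and Mitchell (2012) and Liang et al. (2015). Our symmetrization and union bound are variants of Lemmas 5 and 4 of Zhivotovskiy and Hanneke (2016). Integration over level sets is also standard (see Baraud, 2016), and the linear-dependence argument follows Dudley (1978).

Our contribution is the split (1), which lets these tools handle classifier-dependent labels while keeping coefficient one on the empirical loss. We also observe that two affine functions of $x$ determine the improvement probability, which makes a partition of the parameter space unnecessary.

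## 2 Settings

Features are drawn from a distribution $\mathcal D$ with support $\mathcal X_0$, and $y\mid x\sim\mathrm{Bernoulli}(\eta(x))$. Reports lie in a set $\mathcal A$ with $\mathcal X_0\subseteq\mathcal A\subseteq\mathbb R^d$ and $r:=\sup_{z\in\mathcal A}\|z\|_2<\infty$. For $\theta=(w,b)$ with $w\in\mathbb R^d_{\ge0}$, let $f_\theta(z)=\mathbf 1\{w^\top z\ge b\}$. Logarithms are natural.

**Definition 2.1 (Response and error).** Fix $\beta>0$. Facing $f$, an agent $x$ reports a maximizer $x^f$ of $\beta f(z)-\mathrm{cost}(x,z)$ over $z\in\mathcal A$. The improvement-aware error is
$$
\mathrm{err}_{\mathrm{Imp}}(f)=\mathbb P\big(f(x^f)\ne y'\big),\qquad x\sim\mathcal D,\quad y'\mid x\sim\mathrm{Bernoulli}(\eta(x^f)).
$$

**Assumption 1 (Single index).** We have $\eta(z)=g(w^{\star\top}z)$, where $g:\mathbb R\to[0,1]$ is continuous and non-decreasing and $w^\star\in\mathbb R^d_{\ge0}$.

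**Assumption 2 (Decomposable cost and feasibility).** We have $\mathrm{cost}(x,z)=\sum_j\alpha_j(z_j-x_j)_+$ with all $\alpha_j>0$. Moreover, $x+se_j\in\mathcal A$ whenever $x\in\mathcal X_0$ and $0\le s\le\beta/\alpha_j$.

Let $j^\star$ be the smallest index maximizing $w_j/\alpha_j$, and put
$$
S(w)=\beta w_{j^\star}/\alpha_{j^\star},\qquad M_\theta(x)=w^\top x-b+S(w).
$$
Ties are resolved as in Shrivastava et al. An indifferent agent prefers acceptance, moves only to gain acceptance, and then moves along coordinate $j^\star$.

## 3 Preliminaries

The following description of the response is verified in Appendix A.

**Lemma 3.1.** *Let $f=f_\theta$ and $x\in\mathcal X_0$. If $0<b-w^\top x\le S(w)$, then $x^f=x+\frac{b-w^\top x}{w_{j^\star}}e_{j^\star}$. Otherwise $x^f=x$. In particular, $f(x^f)=\mathbf 1\{M_\theta(x)\ge0\}$, and agents with $M_\theta(x)<0$ do not move.*

We use three textbook facts. Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

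**Sauer's lemma** (Sauer, 1972). If $T\subseteq\{0,1\}^N$ shatters no set of more than $p$ coordinates, where $1\le p\le N$, then $|T|\le(eN/p)^p$.

**Contraction** (Ledoux and Talagrand, 1991). If $T\subseteq\mathbb R^n$ is bounded and $\phi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then
$$
\mathbb E\sup_{v\in T}\sum_i\sigma_i\phi(v_i)\le\mathbb E\sup_{v\in T}\sum_i\sigma_iv_i .
$$
Its short proof is recalled in Appendix A.

**McDiarmid's inequality** (McDiarmid, 1989). Let $\Gamma$ be a function of $n$ independent variables that changes by at most $R/n$ when one of them is changed. Then $\Gamma\le\mathbb E\Gamma+R\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

## 4 Oracle-Free Learning with Estimated $\eta$

**Improvement probability.** The learner has an i.i.d. sample $z_i=(x_i,y_i)$, $i\in[n]$. It also has an estimate $\widehat\eta=g(\widehat w^\top\cdot)$ with $\widehat w\in\mathbb R^d_{\ge0}$, independent of this sample. As in the original theorem, the algorithm's guard $\delta_g>0$ satisfies $\delta_g\le1-\sup_{\mathcal A}\widehat\eta$. For $f=f_\theta$, define
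$$
\pi_\theta(x)=\frac{\widehat\eta(x^f)-\widehat\eta(x)}{1-\widehat\eta(x)},\qquad q_\theta(x,y)=y+(1-y)\pi_\theta(x).
$$
Since $x^f\ge x$ coordinatewise, $\pi_\theta\in[0,1]$. Thus the algorithm's guard and its clamp to $[0,1]$ are inactive, and $\pi_\theta$ is exactly the improvement probability it computes.

**Loss.** The training objective is
$$
\widehat L(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(z_i),\qquad \ell_\theta=q_\theta(1-M_\theta)_++(1-q_\theta)(1+M_\theta)_+ .
$$
As in the original theorem, the returned model lies in
$$
\mathcal W_{k,B}=\{(w,b):w\in\mathbb R^d_{\ge0},\ \|w\|_2\le k,\ |b|\le B\},
$$
where $k,B>0$ are fixed before training. Set
$$
C=kr+\frac{k\beta}{\min_j\alpha_j}+B,\qquad \mu=\min\{C,1\},\qquad \varepsilon_\eta=\sup_{\mathcal A}|\widehat\eta-\eta| .
$$
Here $C$ is the constant $C_{k,B}$ of Shrivastava et al. On $\mathcal W_{k,B}$ we have $|S(w)-b|\le C-kr$, and hence $|M_\theta|\le C$.

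The pseudo-dimension $\mathrm{Pdim}(\mathcal V)$ of a function class is the largest $N$ for which there are points $x_i$ and thresholds $\tau_i$ such that $(\mathbf 1\{v(x_i)\ge\tau_i\})_{i\le N}$ takes all $2^N$ values as $v$ ranges over $\mathcal V$. Let
$$
\mathfrak d=\mathrm{Pdim}\{\pi_\theta:\theta\in\mathcal W_{k,B}\}+\mathrm{Pdim}\{M_\theta:\theta\in\mathcal W_{k,B}\}.
$$
Varying $b$ shows that $\mathfrak d\ge1$. The next lemma is needed only to express the theorem in terms of $d$.

**Lemma 4.1.** *We have $\mathfrak d<11(d+1)$.*

**Theorem 4.2.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathcal W_{k,B}$, including the output of Strat-Imp-Aware, satisfies*
$$
\mathrm{err}_{\mathrm{Imp}}(f_\theta)\le\widehat L(\theta)+12(1+C)\sqrt{\frac{\mathfrak d}{n}}+(1+C)\sqrt{\frac{\log(1/\delta)}{2n}}+4C\varepsilon_\eta . \tag{2}
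$$
*If $n\ge\mathfrak d$, then on the same event*
$$
\mathrm{err}_{\mathrm{Imp}}(f_\theta)\le\widehat L(\theta)+\frac{2C}{\sqrt n}+\frac{10\mu\,\mathfrak d\log(en/\mathfrak d)}{n}+2\mu\sqrt{\frac{\log(1/\delta)}{2n}}+2\mu\varepsilon_\eta . \tag{3}
$$

Inequality (2) is Theorem 5.3 of Shrivastava et al. with $c=12$.

*Proof overview.* There are three steps.

1. Inequality (1) reduces the theorem to comparing the mean of $1-t+th$ with the empirical mean of $1-t+2th$.
2. Symmetrization gives $t$ fair signs, which contraction handles. It gives $th$ the coefficients $1$ and $-2$, whose negative mean makes a union bound sufficient.
3. McDiarmid's inequality supplies the confidence term.

The full proofs of the theorem and of Lemma 4.1 are in Appendix B.

**Remark 4.3.** In (3), the terms of order $n^{-1/2}$ do not involve $\mathfrak d$. The confidence and estimation terms also stay bounded as $C$ grows.

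## 5 Conclusion

The guarantee for Strat-Imp-Aware compares a classification error with a hinge loss, and the gap between the two is enough to replace chaining by counting. Our route bypasses the covering estimates and the uniform convergence of the hinge risk that Shrivastava et al. prove along the way, and it does not reprove those intermediate statements. Any separate bound on $\varepsilon_\eta$, such as the one in their Appendix F, can be substituted into (2) or (3).

## Appendix A. Proofs from Section 3

**Proof of Lemma 3.1.** If $w=0$, then $f$ is constant, nobody moves, and $M_\theta=-b$. Otherwise put $\Delta=b-w^\top x$. If $\Delta\le0$, the agent is already accepted and stays. If $\Delta>0$, every accepted report $z$ satisfies
$$
\Delta\le\sum_jw_j(z_j-x_j)_+\le\frac{S(w)}{\beta}\,\mathrm{cost}(x,z).
$$
So when $\Delta>S(w)$, acceptance costs more than $\beta$ and the agent stays. When $\Delta\le S(w)$, the stated report is feasible and accepted, and it has the least possible cost $\beta\Delta/S(w)\le\beta$. The tie-breaking rule selects it. ∎

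**Proof of the contraction inequality.** Fix all signs except $\sigma_i$, and let $R(v)$ be the sum of the other terms. Twice the expectation over $\sigma_i$ equals
$$
\sup_{v,v'\in T}\big[R(v)+R(v')+\phi(v_i)-\phi(v_i')\big]\le\sup_{v,v'\in T}\big[R(v)+R(v')+|v_i-v_i'|\big].
$$
By symmetry in $v$ and $v'$, the absolute value can be dropped. Thus removing $\phi$ from coordinate $i$ does not decrease the expectation. Repeat this for each $i$. ∎

## Appendix B. Generalization Bounds for Strat-Imp-Aware

**Proof of Theorem 4.2.** If $n<\mathfrak d$, the right side of (2) exceeds $1$, so assume $n\ge\mathfrak d$. Condition on $\widehat\eta$, which leaves the sample i.i.d. Write $P$ and $P_n$ for population and empirical means. Suprema are over $\theta\in\mathcal W_{k,B}$, and we omit the subscript $\theta$. All functions below are jointly Borel, so their suprema are measurable after completion.

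*Step 1: Splitting the loss.* Put
$$
t=\min\{|M|,1\}\in[0,\mu],\qquad h=q\,\mathbf 1\{M<0\}+(1-q)\,\mathbf 1\{M\ge0\}\in[0,1],
$$
$$
F=1-t+th,\qquad G=1-t+2th .
$$
For either sign of $M$,
$$
\ell=h(1+|M|)+(1-h)(1-|M|)_+\;\ge\;h(1+t)+(1-h)(1-t)=G .
$$
Agents with $M<0$ do not move and so have $\pi=0$. Hence
$$
h=y\,\mathbf 1\{M<0\}+(1-y)(1-\pi)\,\mathbf 1\{M\ge0\}. \tag{4}
$$
Let $h^\star(x)=\mathbb P(f(x^f)\ne y'\mid x)$ be the true conditional error. If $M(x)<0$, then $\mathbb E[h\mid x]=\eta(x)=h^\star(x)$. If $M(x)\ge0$, then $h^\star(x)=1-\eta(x^f)$ and
$$
\mathbb E[h\mid x]=(1-\eta(x))(1-\pi)\ge(1-\widehat\eta(x))(1-\pi)-\varepsilon_\eta=1-\widehat\eta(x^f)-\varepsilon_\eta\ge h^\star(x)-2\varepsilon_\eta .
$$
In both cases $h^\star\le1-t+th^\star\le\mathbb E[F\mid x]+2\mu\varepsilon_\eta$. Averaging over $x$ and using $P_nG\le\widehat L$ gives
$$
\mathrm{err}_{\mathrm{Imp}}(f_\theta)\le\widehat L(\theta)+\Gamma+2\mu\varepsilon_\eta,\qquad\Gamma:=\sup\,(PF-P_nG). \tag{5}
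$$

*Step 2: Bounding $\mathbb E\Gamma$.* Let
$$
H_{+1}=F-1=-t+th,\qquad H_{-1}=1-G=t-2th .
$$
Take an independent copy $(z_i')$ of the sample. Apply Jensen's inequality, and then exchange $z_i$ and $z_i'$ whenever $\sigma_i=-1$. The exchange preserves the joint law, so
$$
\begin{aligned}
n\,\mathbb E\Gamma&\le\mathbb E\sup\sum_i\big[H_{+1}(z_i')+H_{-1}(z_i)\big]\\
&=\mathbb E\sup\sum_i\big[H_{\sigma_i}(z_i')+H_{-\sigma_i}(z_i)\big]\;\le\;2\,\mathbb E\sup\sum_iH_{\sigma_i}(z_i).
\end{aligned}
$$
Set $\xi_i=1$ if $\sigma_i=1$, and $\xi_i=-2$ otherwise. Then $H_{\sigma_i}=-\sigma_it+\xi_i\,th$. We fix the sample and bound these two parts separately.

For the first part, apply contraction with $\phi(v)=-\min\{|v|,1\}$, and then bound first moments by second moments:
$$
\mathbb E_\sigma\sup\sum_i-\sigma_it(x_i)\le\mathbb E_\sigma\sup\sum_i\sigma_iM(x_i)\le k\,\mathbb E_\sigma\Big\|\sum_i\sigma_ix_i\Big\|_2+(C-kr)\,\mathbb E_\sigma\Big|\sum_i\sigma_i\Big|\le C\sqrt n .
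$$

For the second part, (4) and $|M|\le C$ give
$$
t(x_i)h(z_i)=\int_0^\mu\!\!\int_0^1A_i(s,u)\,du\,ds,
$$
where
$$
A_i(s,u)=y_i\,\mathbf 1\{M(x_i)<-s\}+(1-y_i)\,\mathbf 1\{M(x_i)\ge s\}\,\mathbf 1\{\pi(x_i)<u\}.
$$
Fix $s$ and $u$. The vector $A\in\{0,1\}^n$ is determined by the two vectors
$$
\big(\mathbf 1\{M(x_i)\ge(1-2y_i)s\}\big)_{i\le n}\qquad\text{and}\qquad\big(\mathbf 1\{\pi(x_i)\ge u\}\big)_{i\le n}.
$$
As $\theta$ varies, neither family shatters more than $\mathfrak d$ coordinates, by the definition of $\mathfrak d$. By Sauer's lemma, $A$ therefore takes at most $(en/\mathfrak d)^{2\mathfrak d}$ values. Now
$$
\mathbb E\,(3/2)^{\xi_i}=\tfrac12\big(\tfrac32+\tfrac49\big)=\tfrac{35}{36}<1,
$$
so Jensen's inequality and independence give
$$
(3/2)^{\mathbb E_\sigma\max_A\sum_i\xi_iA_i}\le\sum_A\mathbb E_\sigma(3/2)^{\sum_i\xi_iA_i}\le(en/\mathfrak d)^{2\mathfrak d}.
$$
As $\log(3/2)>2/5$, the expected maximum is at most $5\mathfrak d\log(en/\mathfrak d)$. The supremum of an integral is at most the integral of the suprema, so
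$$
\mathbb E_\sigma\sup\sum_i\xi_i\,t(x_i)h(z_i)\le5\mu\,\mathfrak d\log(en/\mathfrak d).
$$
Adding the two parts,
$$
\mathbb E\Gamma\le\frac{2C}{\sqrt n}+\frac{10\mu\,\mathfrak d\log(en/\mathfrak d)}{n}. \tag{6}
$$

*Step 3: Concentration.* Since $|G-1|=t|2h-1|\le\mu$, changing one observation changes $\Gamma$ by at most $2\mu/n$. McDiarmid's inequality, together with (5) and (6), proves (3). The probability bound holds for each value of $\widehat\eta$, and hence unconditionally.

Finally, $2\mu\le1+C$, $\mu\le C$, $\mathfrak d\ge1$, and $\log(ev)\le2\sqrt v$ for $v\ge1$. So the right side of (6) is at most $(2C+20\mu)\sqrt{\mathfrak d/n}\le12(1+C)\sqrt{\mathfrak d/n}$, and (3) implies (2). ∎

**Proof of Lemma 4.1.** Fix points $x_1,\dots,x_N$ and non-decreasing maps $\psi_i:\mathbb R\to\{0,1\}$. We claim that the vectors $(\psi_i(a(x_i)))_{i\le N}$, with $a:\mathbb R^d\to\mathbb R$ affine, shatter at most $d+1$ coordinates.

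Indeed, on any $d+2$ coordinates there is a vector $\lambda\ne0$ with $\sum_i\lambda_ia(x_i)=0$ for all affine $a$. Suppose that $a$ realizes the pattern $\mathbf 1\{\lambda_i>0\}$ and $a'$ realizes its complement. By monotonicity, $\lambda_i(a(x_i)-a'(x_i))>0$ whenever $\lambda_i\ne0$. Summing over $i$ gives a contradiction, which proves the claim. In particular, $\mathrm{Pdim}\{M_\theta\}\le d+1$.

By Lemma 3.1,
$$
\pi_\theta(x)=\mathbf 1\{M_\theta(x)\ge0\}\,\varphi_x(a_\theta(x)),
$$
where
$$
a_\theta(x)=\frac{\widehat w_{j^\star}}{w_{j^\star}}(b-w^\top x),\qquad\varphi_x(v)=\frac{g(\widehat w^\top x+v_+)-\widehat\eta(x)}{1-\widehat\eta(x)},
$$
and $a_\theta=0$ if $w=0$. Whatever $j^\star$ is, $a_\theta$ is affine in $x$. The map $\varphi_x$ is non-decreasing and does not depend on $\theta$.

Thus $(\mathbf 1\{\pi_\theta(x_i)\ge\tau_i\})_i$ is determined by $(\mathbf 1\{M_\theta(x_i)\ge0\})_i$ and $(\mathbf 1\{\varphi_{x_i}(a_\theta(x_i))\ge\tau_i\})_i$, and the claim applies to both. For $N=10(d+1)$, Sauer's lemma leaves at most $(10e)^{2(d+1)}$ patterns. This is less than $2^N$, because $(10e)^2<2^{10}$. Hence $\mathrm{Pdim}\{\pi_\theta\}<10(d+1)$, and $\mathfrak d<11(d+1)$. ∎
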